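# The Optimal Loss of Short-lived High-volume Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online platforms often have to test many new items that expire soon after release. Jia et al. (2023) model this as a Bayesian bandit problem in which $k=n^\rho$ arms arrive per round, each arm has lifetime $w$, and the learner makes $n$ plays per round. They place the optimal loss between $\Omega(n^{-\min\{\rho,1/2\}})$ and $\tilde O(n^{-\min\{\rho,\,w/(2w+2)\}})$. We determine it up to a constant factor for every $\rho$, every $w$ and every prior in their class. For Gaussian rewards it is $\Theta(n^{-\min\{\rho,\,w/(2w+2)\}})$, and the upper bound holds for all subgaussian rewards. For Bernoulli rewards with means spread over $[0,1]$ it is $\Theta(n^{-\min\{\rho,\,(2^w-1)/(2^{w+1}-1)\}})$, a polynomial improvement on the earlier upper bound at high volume. Both rates are cases of one formula, which also covers priors with polynomial tails. Below the critical volume we find the exact leading constant at all but finitely many values of $\rho$. At high volume we also find the dependence on a growing lifetime, up to logarithmic factors.

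## 1. Introduction

A platform that serves news stories or short videos learns the quality of an item by showing it to users. If items were few, it could test each one thoroughly. If they lasted long, it could test them cautiously, with many small trials. When items are numerous and expire quickly, it has only a few chances to react to feedback before an item disappears.

The *Short-lived High-volume Bandits* (SLHVB) problem of Jia et al. (2023) isolates this difficulty. It has three elements.

- **Arrivals and expiry.** Each round brings $k$ new arms, which can be played in that round and the next $w$.
- **Multiple plays.** The learner distributes $n$ plays among the available arms before seeing any reward from that round.
- **A known prior.** The mean rewards are independent draws from a known distribution. The *loss* is measured against the best available arm.

Let $k=n^\rho$, and let the prior density be bounded above and away from zero. Jia et al. give a policy with loss $\tilde O(n^{-\min\{\rho,\,w/(2w+2)\}})$ and prove a lower bound of $\Omega(n^{-\min\{\rho,1/2\}})$. Their journal version reports the same bounds, and we know of no later improvement. For every fixed $w$, the two bounds differ polynomially once $\rho>w/(2w+2)$. In particular, they leave open whether a short lifetime affects the optimal exponent at all. We show that it does, and by how much.

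### 1.1. Our Contributions

1. **A Better Upper Bound** (Theorem 1). We analyze a policy that tests each arm against fixed thresholds.
   - **(a) Subgaussian rewards.** The loss is $O(n^{-\min\{\rho,\,w/(2w+2)\}})$, with no logarithmic factor.
   - **(b) Rewards in $[0,1]$.** When the prior is also supported on all of $[0,1]$, the exponent $w/(2w+2)$ improves to $(2^w-1)/(2^{w+1}-1)$.
2. **A Matching Lower Bound** (Theorem 2). No policy improves on (a) for Gaussian rewards, or on (b) for Bernoulli rewards, by more than a constant factor. Both theorems hold for all $n$ and $k$, and for a wider class of priors.
3. **The Leading Constant** (Theorem 3). Below the critical volume, the limit of $k$ times the optimal loss is an explicit step function of $\rho$, away from the jumps.
4. **Growing Lifetimes** (Theorem 4). At high volume we determine the optimal loss up to logarithmic factors, uniformly in $w$.

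The table compares the bounds for $\rho\ge 1/2$.

| Lifetime | Earlier lower bound | Earlier upper bound | Optimal loss, Gaussian | Optimal loss, Bernoulli |
|---|---|---|---|---|
| $w=1$ | $\Omega(n^{-1/2})$ | $\tilde O(n^{-1/4})$ | $\Theta(n^{-1/4})$ | $\Theta(n^{-1/3})$ |
| $w=2$ | $\Omega(n^{-1/2})$ | $\tilde O(n^{-1/3})$ | $\Theta(n^{-1/3})$ | $\Theta(n^{-3/7})$ |
| $w=3$ | $\Omega(n^{-1/2})$ | $\tilde O(n^{-3/8})$ | $\Theta(n^{-3/8})$ | $\Theta(n^{-7/15})$ |

Proofs not given in the main text are in the E-Companion.

## 2. Literature Review

**Short-lived Arms.** The closest work is Jia et al. (2023). Besides the model, we take three ideas from it: subsampling the new arms, running one elimination phase per age group, and using the prior to count the survivors of a phase. Our grid generalizes their revised geometric grid. Earlier, Chakrabarti et al. (2008) studied mortal arms with one play per round and used threshold rules based on a known prior.

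**Many Arms.** Berry et al. (1997) and Bonald and Proutière (2013) settled the sequential Bernoulli problem with infinitely many arms and a uniform prior. The latter paper tests arms against fixed targets. Our tail condition on the prior appears in Wang et al. (2008), Carpentier and Valko (2015) and Bayati et al. (2020). The first two of these also exploit the small variance of bounded rewards whose mean is near $1$. In these models an arm can be reassessed after every play, whereas ours allows only $w$ reassessments.

**Batched Bandits.** Perchet et al. (2016) and Gao et al. (2019) determined the worst-case regret with few batches. Feng et al. (2022) and Jiang and Ma (2024) treated nonparametric versions. Their lower bounds pair each batch with a gap size that is still undetectable, and then change measure in the tradition of Lai and Robbins (1985). We use the same pairing. Here, however, the instance cannot be chosen to suit the policy, and the policy can give each arm its own sampling schedule. We therefore apply the pairing to one arm at a time, at a stopping time. Cao et al. (2023) use single-arm relaxations and threshold rules for a different objective, batched Bayesian best-arm identification.

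## 3. Formulation

We use the model of Jia et al. (2023). In round $t=1,2,\dots$, a *cohort* of $k$ arms arrives. Its arms have *age* $j$ in round $t+j$ and are available at ages $0,\dots,w$, where $w\ge1$. The means $\mu_a\in[0,1]$ are i.i.d. from a known prior.

In round $t$, a possibly randomized policy $\pi$ uses the observations of earlier rounds to choose numbers of plays $\pi_t(a)$ that sum to $n$. Rewards are independent given the means. With $\mu_t^*$ the largest available mean,

$$\mathrm{Loss}(\pi)=\mathbb E_\mu\left[\limsup_{T\to\infty}\frac1{nT}\,\mathbb E_\pi\sum_{t=1}^T\sum_a\pi_t(a)(\mu^*_t-\mu_a)\right],\qquad \mathrm{OPT}=\inf_\pi \mathrm{Loss}(\pi).$$

Call $\Delta_a=1-\mu_a$ the *deficit* of arm $a$, and let $F$ be its distribution function. Let $G_M$ be the minimum of $M$ independent deficits, with $G_0=1$, and put $g(M)=\mathbb E G_M$. Define $\mathrm{Def}(\pi)$ like $\mathrm{Loss}(\pi)$, with $\Delta_a$ in place of $\mu_t^*-\mu_a$. The sequence $(1-\mu_t^*)_{t>w}$ is stationary and $w$-dependent, so the strong law of large numbers gives

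$$\mathrm{Loss}(\pi)=\mathrm{Def}(\pi)-g((w+1)k).\tag{1}$$

**Assumption 1 (Regular Prior).** There are $\beta,C_1,C_2>0$ such that $C_1x^\beta\le F(x)\le C_2x^\beta$ for all $x\in[0,1]$.

Every prior considered by Jia et al. satisfies this with $\beta=1$. Assumption 1 is in force throughout.

For an arm with deficit $x$, let $P_x$ be the law of $Y=1-\text{reward}$, which has mean $x$. Fix $p\in[1,2]$ and $v\ge1$. The next two assumptions say, roughly, that $x^{-p}$ plays are sufficient and necessary to detect a deficit of $x$. The upper bounds use only the first, and the lower bounds only the second.

**Assumption 2 (Concentration).** For $x\in(0,1]$, $Y\sim P_x$ and $|\theta|\le1$, we have $\log\mathbb E e^{\theta(Y-x)}\le v\theta^2x^{2-p}$.

**Assumption 3 (Divergence).** For $0<x\le y\le 1/2$, we have $\mathrm{KL}(P_x\|P_y)\le vy^p$.

The following cases satisfy the assumptions for a suitable $v$.

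- **Subgaussian rewards ($p=2$).** Assumption 2 holds by definition. Unit-variance Gaussian rewards also satisfy Assumption 3, since their divergence is $(y-x)^2/2$.
- **Rewards in $[0,1]$ ($p=1$).** By convexity, $\log\mathbb Ee^{\theta(Y-x)}\le x(e^\theta-1-\theta)\le x\theta^2$. Bernoulli rewards also satisfy Assumption 3, since their divergence is at most $-\log(1-y)\le2y$.
- **Click rates bounded away from $1$ ($p=2$).** Take Bernoulli rewards whose means range over $[\underline\mu,\overline\mu]$ with $\overline\mu<1$, and rescale this interval to $[0,1]$. The rescaled rewards are subgaussian. The $\chi^2$ bound shows that their divergence is at most $2y^2/(\overline\mu(1-\overline\mu))$.

**Definition 1 (Critical Exponents).** Let $q=(\beta+1)/p$, $s_0=0$ and $s_{j+1}=1+qs_j$. Set $\gamma_0=0$ and

$$\gamma_\ell=\frac1{\beta+1+p/s_\ell},\qquad \ell\ge1.$$

For $\beta=1$, this gives $\gamma_\ell=\frac{\ell}{2\ell+2}$ when $p=2$, and $\gamma_\ell=\frac{2^\ell-1}{2^{\ell+1}-1}$ when $p=1$.

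The letters $K$ and $c$ denote positive constants that depend only on $\beta,C_1,C_2,p,v$ and may change from line to line. The constants $K_0$ and $c_0$ are fixed constants of this kind. The constants $K_w$ and $c_w$ may also depend on $w$.

## 4. Upper Bounds

We first choose the precision at which each age group is examined. We then describe the policy, state a guarantee for general parameters, and tune them.

### 4.1. The Resolution Grid

The following rough calculation motivates the grid. To find an arm with deficit about $\varepsilon$, we should try about $\varepsilon^{-\beta}$ arms. Suppose that the arms still in contention at age $j$ have deficits of order $\delta_j$. There are about $\varepsilon^{-\beta}\delta_j^\beta$ of them. Examining them at precision $\delta_{j+1}$ incurs a total deficit of about $\varepsilon^{-\beta}\delta_j^{\beta+1}\delta_{j+1}^{-p}$. We make this quantity equal at all ages.

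**Definition 2 (Resolution Grid).** For $\ell\ge1$ and $\varepsilon\in(0,1]$, let $\delta_j=\varepsilon^{s_j/s_\ell}$ for $0\le j\le\ell$, and let $B=\varepsilon^{-p/s_\ell}$.

Thus $1=\delta_0\ge\dots\ge\delta_\ell=\varepsilon$, and Definition 1 gives

$$\delta_j^{\beta+1}\delta_{j+1}^{-p}=B\quad(0\le j<\ell),\qquad B\,\varepsilon^{-(\beta+1)}=\varepsilon^{-1/\gamma_\ell}.\tag{2}$$

### 4.2. The Screening Policy

**Algorithm 1: $\mathrm{Screen}(\ell,\varepsilon,\lambda)$.** Let $k'=\lfloor\varepsilon^{-\beta}\rfloor$ and $m_j=\lceil\lambda\delta_{j+1}^{-p}\rceil$. Each cohort starts with the set $S_0$ of its first $k'$ arms. In every round, do the following.

1. **Screen.** For each cohort of age $j\le\ell-1$ that has not been dropped:
   - If $|S_j|m_j>n/\ell$, drop the cohort permanently and skip the next three steps.
   - Play each $a\in S_j$ exactly $m_j$ times. Let $\bar Y_{a,j}$ be one minus its average reward in these plays.
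   - If $j\le\ell-2$, set $S_{j+1}=\{a\in S_j:\bar Y_{a,j}\le2\delta_{j+1}\}$.
   - If $j=\ell-1$, call each $a\in S_j$ a *finalist* with *score* $\bar Y_{a,j}$.
2. **Exploit.** Give all remaining plays to the finalist with the lowest score among the undropped cohorts of ages $\ell,\dots,w$. If there is none, use the first arm of the newest cohort.

Ties are broken by age and then by position in the cohort. Screening uses at most $n$ plays, so the policy is feasible.

The elimination policy of Jia et al. retains the best sampled arm with high probability, which costs a logarithmic factor. Algorithm 1 only retains each good arm with constant probability. This suffices because arms pass their tests independently, and thinning a sample by a constant factor preserves the order of its minimum. When $p<2$, good arms also have little noise, so the precision can improve much faster from one age to the next.

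### 4.3. Loss of the Screening Policy

**Proposition 1 (Guarantee for General Parameters).** *Under Assumption 2, there is a constant $K_0$ with the following property. Let $1\le\ell\le w$, $h=w+1-\ell$ and $R=\delta_{\ell-1}/\varepsilon$. Suppose that*

$$n^{-\gamma_\ell}\le\varepsilon\le 1,\qquad k'\le k,\qquad\lambda\ge16v(1+\log\ell),\qquad R\ge K_0\ell\lambda.$$

*Then*

$$\mathrm{Def}(\mathrm{Screen}(\ell,\varepsilon,\lambda))\le g(hk')+K\varepsilon\left(h\lambda^{-1/4}+\ell\lambda\,\frac{\varepsilon^{-1/\gamma_\ell}}n\right)+Kh\ell\, e^{-cR^\beta}.$$

The first term is the expected deficit of the best sampled arm of age at least $\ell$. The terms in parentheses account for selection errors and for the screening plays. The last term covers dropped cohorts and the absence of a good finalist.

**Theorem 1 (Upper Bound).** *Under Assumption 2, for all $n,k,w\ge1$,*

$$\mathrm{OPT}\le K_w\left(k^{-1/\beta}+n^{-\gamma_w}\right).$$

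*Proof.* Take $\ell=w$, $\varepsilon=\max\{k^{-1/\beta},n^{-\gamma_w}\}$ and $\lambda=16v(1+\log w)$. Then $R=\varepsilon^{-\xi}$, where $\xi=1-s_{w-1}/s_w>0$.

If $R<K_0w\lambda$, then $\varepsilon\ge c_w$, and the claim holds because the loss is at most $1$. Otherwise Proposition 1 applies. We have $g(k')\le K\varepsilon$ by Lemma 1(b) in the E-Companion. Also $\varepsilon^{-1/\gamma_w}\le n$ and $e^{-cR^\beta}\le K_w\varepsilon$. By (1), the loss is at most $K_w\varepsilon$. ∎

## 5. Lower Bounds

The main step is an inequality about a single arm. It bounds from below the average deficit of the plays that the arm receives while it is young.

**Proposition 2 (Single-arm Inequality).** *Under Assumption 3, there is $c_0\in(0,1]$ with the following property. Put $u_0=\mathbb E\Delta$ and $u_\ell=c_0\ell^{-2}n^{-\gamma_\ell}$ for $\ell\ge1$. Fix a policy, an arm $a$ and $0\le\ell\le w$. If $N$ is the number of plays of $a$ at ages $0,\dots,\ell$, then*

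$$\mathbb E[\Delta_aN]\ge u_\ell\,\mathbb E[N].$$

Here is the idea. Suppose that $a$ is very good, and consider the first age $j$ at which the data distinguish it from an arm with deficit about $\delta_j$. At each earlier age $i$, the policy treats $a$ much as it would treat an arm with deficit $\delta_i$. Such arms are both more common and more costly, which limits how often $a$ can be played. With few plays, the data are unlikely ever to distinguish $a$. The grid of Definition 2 balances the resulting bounds.

The next result converts an inequality of this kind into a bound for the whole policy.

**Proposition 3 (Arm-to-Policy Conversion).** *Let $0\le\ell\le w$ and $u\in(0,1]$. Suppose that under $\pi$ every arm satisfies $\mathbb E[\Delta_aN]\ge u\,\mathbb E[N]$, with $N$ as above. Then*

$$\mathrm{Def}(\pi)\ge\mathbb E\min\{u,\,G_{(w-\ell)k}\}.$$

Taking $\ell=w$ gives the cost of a short lifetime. Taking $\ell=0$ gives the cost of knowing nothing about the newest cohort, which we estimate next. For $\beta=1$, the resulting $\Omega(1/k)$ bound is due to Jia et al.

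**Proposition 4 (Cost of New Arrivals).** *For all $k\ge1$,*

$$\mathbb E\min\{u_0,G_{wk}\}-g((w+1)k)\ge c_wk^{-1/\beta}.$$

**Theorem 2 (Matching Lower Bound).** *Under Assumption 3, for all $n,k,w\ge1$,*

$$\mathrm{OPT}\ge c_w\left(k^{-1/\beta}+n^{-\gamma_w}\right).$$

*Proof.* Apply Propositions 2 and 3 with $\ell=w$. By (1) and Lemma 1(b), $\mathrm{OPT}\ge u_w-Kk^{-1/\beta}$. Now apply them with $\ell=0$. By (1) and Proposition 4, $k^{-1/\beta}\le K_w\mathrm{OPT}$. Together these give $u_w+k^{-1/\beta}\le K_w\mathrm{OPT}$. ∎

**Corollary 1 (Optimal Loss, Explicit Form).** *Fix $w\ge1$ and $\rho>0$, and let $k=\lceil n^\rho\rceil$. For every prior with density bounded above and away from zero on $[0,1]$,*

$$\mathrm{OPT}=\begin{cases}\Theta\big(n^{-\min\{\rho,\ w/(2w+2)\}}\big)&\text{for unit-variance Gaussian rewards},\\[2pt] \Theta\big(n^{-\min\{\rho,\ (2^w-1)/(2^{w+1}-1)\}}\big)&\text{for Bernoulli rewards}.\end{cases}$$

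The faster Bernoulli rate requires the prior to reach $1$. For click rates bounded away from $1$, Theorems 1 and 2 apply with $p=2$ and give the Gaussian rate.

## 6. Leading Constants and Growing Lifetimes

### 6.1. The Leading Constant

Suppose that $k$ lies between two consecutive critical volumes $n^{\beta\gamma_{\ell-1}}$ and $n^{\beta\gamma_\ell}$. The best policy then performs like an oracle that is told each mean when the arm reaches age $\ell$, and learns nothing about it before.

**Theorem 3 (Leading Constant).** *Suppose that Assumptions 2 and 3 hold, and fix $1\le\ell\le w$. Let $n\to\infty$ with $k/n^{\beta\gamma_{\ell-1}}\to\infty$ and $k/n^{\beta\gamma_\ell}\to0$. Then*

$$\mathrm{OPT}=(1+o(1))\big[g((w+1-\ell)k)-g((w+1)k)\big].$$

*In particular, if $\beta=1$ and $F(x)/x\to f$ as $x\downarrow0$, then*

$$k\cdot\mathrm{OPT}\longrightarrow\frac{\ell}{f\,(w+1)(w+1-\ell)}.$$

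For example, take Gaussian rewards, a uniform prior, $w=3$ and $k=\lceil n^\rho\rceil$. The limit of $k\cdot\mathrm{OPT}$ is $1/12$ for $0<\rho<1/4$. It is $1/4$ for $1/4<\rho<1/3$, and $3/4$ for $1/3<\rho<3/8$.

### 6.2. Growing Lifetimes

The constants in Theorems 1 and 2 depend on $w$. Those in the next result do not. We have not optimized the powers of the logarithm.

**Theorem 4 (Bounds Uniform in the Lifetime).** *Suppose that $\beta=1$ and that Assumptions 2 and 3 hold. Let $L=\log(3nw)$. For all $n,k,w\ge1$,*

$$cL^{-2}(nw)^{-\gamma_w}-\frac K{kw}\ \le\ \mathrm{OPT}\ \le\ KL^{13}\left((nw)^{-\gamma_w}+\frac1{kw}\right).$$

Hence $\mathrm{OPT}=\tilde\Theta((nw)^{-\gamma_w})$ whenever $kw$ exceeds a large constant times $L^2(nw)^{\gamma_w}$. If in addition $w\ge L$, this rate is $\tilde\Theta((nw)^{-1/2})$.

## 7. Conclusion and Future Directions

For every fixed lifetime, the optimal loss of the SLHVB problem is $\Theta(k^{-1/\beta}+n^{-\gamma_w})$. The exponent depends on the lifetime, the tail of the prior, and the noise of the best arms. Three questions remain.

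1. **The remaining constants.** Theorem 3 does not give the leading constant at the critical volumes or above the last one.
2. **Unknown priors.** Algorithm 1 uses $\beta$ and the upper endpoint of the prior. It would be useful to learn both from past cohorts without changing the rate.
3. **Long lifetimes.** Theorem 4 leaves logarithmic factors undetermined, and it is not tight at low volume.

## References

Bayati M, Hamidi N, Johari R, Khosravi K (2020) The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Berry DA, Chen RW, Zame A, Heath DC, Shepp LA (1997) Bandit problems with infinitely many arms. *Annals of Statistics* 25(5).

Bonald T, Proutière A (2013) Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NeurIPS*.

Cao S, He S, Jiang R, Xu J, Yuan H (2023) Best arm identification in batched multi-armed bandit problems. arXiv:2312.13875.

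Carpentier A, Valko M (2015) Simple regret for infinitely many armed bandits. *ICML*.

Chakrabarti D, Kumar R, Radlinski F, Upfal E (2008) Mortal multi-armed bandits. *NeurIPS*.

Feng Y, Huang Z, Wang T (2022) Lipschitz bandits with batched feedback. *NeurIPS*.

Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. *NeurIPS*.

Jia S, Li A, Ravi R, Oli N, Duff P, Anderson I (2023) Short-lived high-volume multi-A(rmed)/B(andits) testing. arXiv:2312.15356. Versions titled "Short-lived high-volume bandits" appear in *ICML* 2023 and *Operations Research*, doi:10.1287/opre.2023.0557.

Jiang R, Ma C (2024) Batched nonparametric contextual bandits. arXiv:2402.17732.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1).

Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Annals of Statistics* 44(2).

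Wang Y, Audibert JY, Munos R (2008) Algorithms for infinitely many-armed bandits. *NeurIPS*.

# E-Companion

## EC.1. Preliminaries

Let $\kappa=(C_1/(2C_2))^{1/\beta}$ and $I(z)=(\kappa z,z]$.

**Lemma 1 (Prior Estimates).**

- *(a) For $z\in(0,1]$, $\mathbb P[\Delta\in I(z)]\ge C_1z^\beta/2$. In particular, $\mathbb E\Delta\ge\kappa C_1/2$.*
- *(b) For $M\ge1$, $g(M)\le\int_0^1e^{-MF(x)/4}\,dx\le KM^{-1/\beta}$.*
- *(c) For $z>0$ and $d\in\{0,1\}$, $\mathbb E[\Delta^de^{-(\Delta/z)^p}]\le Kz^{\beta+d}$.*

*Proof.* For (a), $F(z)-F(\kappa z)\ge(C_1-C_2\kappa^\beta)z^\beta$. For (b), use $g(M)=\int_0^1(1-F(x))^M dx$ and $F(x)\ge C_1x^\beta$.

For (c), note that $C_2\ge1$, so $F(x)\le C_2x^\beta$ for all $x\ge0$. Splitting over the intervals $(iz,(i+1)z]$ bounds the expectation by $C_2z^{\beta+d}\sum_{i\ge0}(i+1)^{\beta+1}e^{-i}$. ∎

**Lemma 2 (Concentration Bounds).** *Under Assumption 2, let $\bar Y$ be the average of $m$ independent draws from $P_x$.*

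- *(a) If $x\le\delta\le1$, then $\mathbb P[\bar Y>2\delta]\le e^{-m\delta^p/(4v)}$.*
- *(b) If $\eta\in(0,1]$, then $\mathbb P[\bar Y\le(1-\eta)x]\le e^{-m\eta^2x^p/(4v)}$.*
- *(c) $\mathrm{Var}(\bar Y)\le2vx^{2-p}/m$.*

*Proof.* Apply the Chernoff bound with $\theta=\delta^{p-1}/(2v)$ for (a), and with $\theta=-\eta x^{p-1}/(2v)$ for (b). For (c), divide the inequality in Assumption 2 by $\theta^2$ and let $\theta\to0$. ∎

## EC.2. Proof of Proposition 1: The Screening Policy

Draw $\bar Y_{a,0},\dots,\bar Y_{a,\ell-1}$ in advance for every $a\in S_0$, independently given $\Delta_a$. Define all the sets $S_j$ from these variables, whether or not the cohort is dropped. The vectors $(\Delta_a,\bar Y_{a,0},\dots,\bar Y_{a,\ell-1})$ are i.i.d. across arms, and whether $a\in S_j$ depends only on the vector of $a$.

For $t>w$, the expected deficit per play in round $t$, given the means, is a fixed function of the means of the $w+1$ available cohorts. By the strong law for $w$-dependent sequences, $\mathrm{Def}$ equals the unconditional expected deficit per play in one such round. We bound this quantity.

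**Lemma 3 (Survivors).** *Let $\alpha=e^{-\lambda/(8v)}\le1/2$. For $a\in S_0$, $0\le j<\ell$ and $d\in\{0,1\}$,*

$$\mathbb E[\Delta_a^d\,\mathbf 1\{a\in S_j\}]\le K\delta_j^{\beta+d}.$$

*Moreover, $\mathbb P[a\in S_{\ell-1}\mid\Delta_a=x]\ge1-\alpha$ for $x\le\delta_{\ell-1}$.*

*Proof.* We claim that

$$\mathbb P[a\in S_j\mid\Delta_a=x]\le e^{16-(x/\delta_j)^p}.$$

If $x<4\delta_j$, the right side is at least $1$. Otherwise $j\ge1$, and $a\in S_j$ requires $\bar Y_{a,j-1}\le2\delta_j\le x/2$. Lemma 2(b), with $\eta=1/2$ and $m_{j-1}\ge16v\delta_j^{-p}$, then proves the claim. Lemma 1(c) gives the first assertion.

If $x\le\delta_{\ell-1}$, Lemma 2(a) shows that $a$ fails some test with probability at most $\ell e^{-\lambda/(4v)}\le\alpha$. ∎

**Step 1: Screening plays.** We have $m_j\le2\lambda\delta_{j+1}^{-p}$. By Lemma 3 and (2), the screening plays contribute at most

$$\frac1n\sum_{j<\ell}k'm_j\cdot K\delta_j^{\beta+1}\le\frac{K\ell\lambda\,\varepsilon^{-\beta}B}n=K\ell\lambda\varepsilon\,\frac{\varepsilon^{-1/\gamma_\ell}}n.\tag{3}$$

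**Step 2: Dropped cohorts.** For $j<\ell$, put $R_j=\delta_j/\varepsilon\ge R$. By Lemma 3, $|S_j|$ is binomial with mean at most $K_1R_j^\beta$ for a constant $K_1$. Hence $\mathbb Ee^{|S_j|}\le\exp(2K_1R_j^\beta)$.

Since $n\ge\varepsilon^{-1/\gamma_\ell}$, (2) gives $n/(\ell m_j)\ge R_j^{\beta+1}/(2\ell\lambda)$. Take $K_0=4K_1+2$. By Markov's inequality,

$$\mathbb P\big[|S_j|m_j>n/\ell\big]\le\exp\left(2K_1R_j^\beta-\frac{R_j^{\beta+1}}{2\ell\lambda}\right)\le e^{-R^\beta}.$$

So the probability that some cohort of age $\ell,\dots,w$ has been dropped is at most $h\ell e^{-R^\beta}$. Deficits are at most $1$, so we may add this amount and ignore dropping from now on.

**Step 3: The best finalist.** The cohorts of ages $\ell,\dots,w$ contain $M=hk'$ sampled arms, where $\varepsilon^{-\beta}/2\le M\le h\varepsilon^{-\beta}$. Let $\Delta^\circ$ be the smallest deficit among their finalists, or $1$ if there are none. By Lemma 3, for $x\le\delta_{\ell-1}$,

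$$\mathbb P[\Delta^\circ>x]\le\big(1-(1-\alpha)F(x)\big)^M.$$

Writing $F$ for $F(x)$, the mean value theorem gives

$$(1-(1-\alpha)F)^M-(1-F)^M\le\alpha MF(1-F/2)^{M-1}\le2\alpha MFe^{-MF/2}\le4\alpha e^{-MF/4}.$$

For $x>\delta_{\ell-1}$, we have $\mathbb P[\Delta^\circ>x]\le e^{-MF(\delta_{\ell-1})/2}\le e^{-C_1R^\beta/4}$. Integrating over $x\in[0,1]$ and using Lemma 1(b),

$$\mathbb E\Delta^\circ\le g(M)+K\alpha\varepsilon+e^{-C_1R^\beta/4}.\tag{4}$$

**Step 4: The exploited arm.** Write $Z_a=\bar Y_{a,\ell-1}$. Let $Z^\circ$ be the score of the first finalist with deficit $\Delta^\circ$, and let $\hat\Delta$ be the deficit of the finalist with the lowest score. Set both to $1$ if there is no finalist. With $\eta=\lambda^{-1/4}\le1/2$,

$$\hat\Delta\le\frac{|Z^\circ|}{1-\eta}+\sum_a\Delta_a\mathbf 1\{Z_a\le(1-\eta)\Delta_a\},\tag{5}$$

where the sum is over all $M$ arms. Indeed, either the chosen finalist contributes $\hat\Delta$ to the sum, or $(1-\eta)\hat\Delta$ is less than its score, which is at most $Z^\circ$.

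By Lemmas 2(b) and 1(c), the sum has expectation at most

$$M\,\mathbb E\left[\Delta\exp\left(-\frac{\sqrt\lambda\,(\Delta/\varepsilon)^p}{4v}\right)\right]\le KM\varepsilon^{\beta+1}\lambda^{-q/2}\le Kh\eta\varepsilon.$$

The last step uses $q>1/2$.

Given the deficits, the scores are independent of the set of finalists. By Lemma 2(c), the score of an arm with deficit $x$ has variance at most $2vx^{2-p}\varepsilon^p/\lambda\le2v(x+\varepsilon)^2/\lambda$. Therefore

$$\mathbb E|Z^\circ|\le\mathbb E\Delta^\circ+\sqrt{2v/\lambda}\,(\mathbb E\Delta^\circ+\varepsilon).$$

Taking expectations in (5) yields $\mathbb E\hat\Delta\le(1+K\eta)\mathbb E\Delta^\circ+Kh\eta\varepsilon$. Now use (4), together with $g(M)\le K\varepsilon$ and $\alpha\le K\eta$, to get

$$\mathbb E\hat\Delta\le g(M)+Kh\eta\varepsilon+Ke^{-cR^\beta}.$$

The exploited arm receives at most $n$ plays. Adding (3) and the term from Step 2 completes the proof. ∎

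## EC.3. Proof of Proposition 2: The Single-arm Inequality

Let $N_j\le n$ be the number of plays of $a$ at age $j$. Let $\mathcal F_j$ be generated by the policy's randomness, the means and reward sequences of all other arms, and the observations of $a$ at ages below $j$. Then $N_j$ is $\mathcal F_j$-measurable. Since $\mathcal F_0$ is independent of $\Delta_a$, the case $\ell=0$ holds with equality.

Now let $\ell\ge1$, and use the grid of Definition 2 with $\varepsilon=n^{-\gamma_\ell}$. By (2),

$$n/B=\varepsilon^{-(\beta+1)}.\tag{6}$$

Write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation given $\Delta_a=x$. Put $V_j=\mathbb E[\Delta_aN_j]$ and $V=\sum_{j\le\ell}V_j$.

**Step 1: One alternative per age.** For each $0\le j\le\ell$, choose $y_j\in I(\delta_j/2)$ such that $\mathbb E_{y_j}N_j\le\mathbb E[N_j\mid\Delta_a\in I(\delta_j/2)]$. By Lemma 1(a),

$$\mathbb E_{y_j}N_j\le\frac{V_j}{(\kappa\delta_j/2)\,\mathbb P[\Delta_a\in I(\delta_j/2)]}\le K\delta_j^{-(\beta+1)}V_j.\tag{7}$$

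Fix $x\in(0,\kappa\varepsilon/2]$. Then $x<y_j\le1/2$, so $\mathrm{KL}(P_x\|P_{y_j})\le v\delta_j^p$. In particular, $P_x$ is absolutely continuous with respect to $P_{y_j}$.

Let $\Lambda_i^j$ be the sum of $\log\frac{dP_x}{dP_{y_j}}(Y)$ over the observations $Y$ of $a$ at ages below $i$. The measures $\mathbb P_x$ and $\mathbb P_{y_j}$ agree on $\mathcal F_0$, and each sample size is determined by the past. Hence $\exp(\Lambda_i^j)$ is the density of $\mathbb P_x$ with respect to $\mathbb P_{y_j}$ on $\mathcal F_i$. Define the stopping time

$$\tau=\min\{0\le j\le\ell:\Lambda_j^j>1\},$$

with $\tau=\infty$ if there is no such $j$. Since $\Lambda_0^0=0$, we have $\tau\ge1$.

**Step 2: Plays before $\tau$.** Put $Q_j=\mathbb E_x[N_j\mathbf 1\{\tau>j\}]$. On $\{\tau>j\}$ we have $\Lambda_j^j\le1$. Changing measure and using (7),

$$Q_j\le\mathbb E_{y_j}\big[N_je^{\Lambda_j^j}\mathbf 1\{\Lambda_j^j\le1\}\big]\le e\,\mathbb E_{y_j}N_j\le K\delta_j^{-(\beta+1)}V_j.\tag{8}$$

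**Step 3: The probability of stopping.** Fix $1\le j\le\ell$ and let

$$W=\Lambda^j_{\min\{j,\tau\}}=\sum_{i<j}\mathbf 1\{\tau>i\}\,(\Lambda_{i+1}^j-\Lambda_i^j).$$

The event $\{\tau>i\}$ lies in $\mathcal F_i$. Under $\mathbb P_x$ and given $\mathcal F_i$, the increment $\Lambda_{i+1}^j-\Lambda_i^j$ is a sum of $N_i$ independent terms. Each term $\zeta$ has mean $\mathrm{KL}(P_x\|P_{y_j})$ and satisfies $\mathbb E_xe^{-\zeta}\le1$. Successive conditioning gives

$$\mathbb E_xW\le v\delta_j^p\sum_{i<j}Q_i,\qquad\mathbb E_xe^{-W}\le1.$$

The function $\psi(z)=z+e^{-z}-1$ is nonnegative, and it is at least $1/e$ for $z\ge1$. On $\{\tau=j\}$ we have $W>1$. Thus

$$\mathbb P_x[\tau=j]\le e\,\mathbb E_x\psi(W)\le e\,\mathbb E_xW\le ev\sum_{i<j}\delta_{i+1}^pQ_i,$$

where we used $\delta_j\le\delta_{i+1}$ for $i<j$. By (8) and (2), $\delta_{i+1}^pQ_i\le KV_i/B$. Summing over $j$,

$$\mathbb P_x[\tau\le\ell]\le K\ell V/B.\tag{9}$$

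**Step 4: Averaging over the prior.** Since $\tau\ge1$, at most $\ell n$ plays occur at ages $\tau,\dots,\ell$. By (8), (9) and (6),

$$\mathbb E_xN\le\sum_{j\le\ell}Q_j+\ell n\,\mathbb P_x[\tau\le\ell]\le K\ell^2\varepsilon^{-(\beta+1)}V.$$

This holds for every $x\in(0,\kappa\varepsilon/2]$. That interval has prior probability at most $C_2\varepsilon^\beta$, and $F(0)=0$. Hence

$$\mathbb E[N\mathbf 1\{\Delta_a\le\kappa\varepsilon/2\}]\le K\ell^2V/\varepsilon.$$

The definition of $V$ also gives $\mathbb E[N\mathbf 1\{\Delta_a>\kappa\varepsilon/2\}]\le2V/(\kappa\varepsilon)$. Adding the two bounds gives $\mathbb EN\le K\ell^2V/\varepsilon$, as required. ∎

## EC.4. Proof of Proposition 3: Arm-to-Policy Conversion

Call a play *young* if the arm has age at most $\ell$. Let $n\phi_t$ be the number of young plays in round $t$, and let $nD_t$ be their total deficit.

Sum the hypothesis over the arms that arrive by round $T$. Their young plays consist of all young plays in rounds $1,\dots,T$ and at most $\ell n$ later ones. Therefore

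$$\sum_{t\le T}\mathbb ED_t+\ell\ge u\sum_{t\le T}\mathbb E\phi_t.$$

For $t>w$, let $H_t$ be the smallest deficit among the arms of ages $\ell+1,\dots,w$, or $1$ if $\ell=w$. It has the law of $G_{(w-\ell)k}$. Every play in round $t$ that is not young has deficit at least $H_t$. Hence, for $T>w$,

$$\frac1n\,\mathbb E\sum_{t\le T}\sum_a\pi_t(a)\Delta_a\ \ge\sum_{t=w+1}^T\mathbb E\big[u\phi_t+(1-\phi_t)H_t\big]-\ell\ \ge\ (T-w)\,\mathbb E\min\{u,G_{(w-\ell)k}\}-\ell.$$

Divide by $T$ and let $T\to\infty$. The time averages lie in $[0,1]$, so by the reverse Fatou lemma $\mathrm{Def}(\pi)$ is at least the limit superior of their expectations. ∎

## EC.5. Proof of Proposition 4: Cost of New Arrivals

Let $G=G_{wk}$, and let $G'$ be the minimum of $k$ further independent deficits. The quantity to be bounded is $\mathbb E\varphi(G)$, where

$$\varphi(x)=\min\{x,u_0\}-\mathbb E\min\{x,G'\}.$$

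Since $\mathbb EG'\le u_0$, we have $\varphi\ge0$.

Set $z=\min\{u_0,(2C_2w)^{-1/\beta}\}\,k^{-1/\beta}$. For $x\in I(z)$ we have $x\le u_0$, so

$$\varphi(x)=\mathbb E(x-G')^+\ge\frac{\kappa z}2\,\mathbb P[G'\le\kappa z/2]\ge\frac{\kappa z}2\left(1-e^{-C_1k(\kappa z/2)^\beta}\right).$$

Since $wkF(z)\le1/2$, Lemma 1(a) gives

$$\mathbb P[G\in I(z)]\ge wk\cdot\frac{C_1z^\beta}2\,(1-F(z))^{wk-1}\ge\frac{C_1wkz^\beta}4.$$

Finally, $kz^\beta\ge c_w$ by Lemma 1(a). Multiplying the last two displayed bounds gives $\mathbb E\varphi(G)\ge c_wk^{-1/\beta}$. ∎

## EC.6. Proof of Theorem 3: The Leading Constant

Let $h=w+1-\ell$ and $\varepsilon=k^{-1/\beta}$, so that $\varepsilon\to0$. Since $h\le w$, Proposition 4 gives $g(hk)-g((w+1)k)\ge c_w\varepsilon$. By (1), it suffices to show that $\inf_\pi\mathrm{Def}(\pi)=g(hk)+o(\varepsilon)$.

**Upper bound.** Fix $\lambda\ge16v(1+\log\ell)$. We have $k'=k$ and $\varepsilon^{-1/\gamma_\ell}/n\to0$, and $R$ is a fixed positive power of $1/\varepsilon$. So Proposition 1 applies for large $n$ and gives

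$$\inf_\pi\mathrm{Def}(\pi)\le g(hk)+Kh\lambda^{-1/4}\varepsilon+o(\varepsilon).$$

Since $\lambda$ can be arbitrarily large, the upper bound follows.

**Lower bound.** Put $u=u_{\ell-1}$. The hypothesis on $k$ gives $u/\varepsilon\to\infty$. By Propositions 2 and 3, every policy satisfies

$$\mathrm{Def}(\pi)\ge g(hk)-\int_u^1(1-F(x))^{hk}dx\ge g(hk)-\varepsilon\int_{u/\varepsilon}^\infty e^{-C_1z^\beta}dz=g(hk)-o(\varepsilon).$$

**The explicit limit.** If $\beta=1$ and $F(x)/x\to f$, dominated convergence gives

$$Mg(M)=\int_0^M(1-F(z/M))^Mdz\to\frac1f.$$

Hence $k\cdot\mathrm{OPT}\to\frac1f\big(\frac1h-\frac1{w+1}\big)$, which is the stated value. ∎

## EC.7. Proof of Theorem 4: Growing Lifetimes

Here $q=2/p\in[1,2]$. So for $j\ge1$ we have $s_j-s_{j-1}\ge1$, $s_j\ge j$ and $s_{j+1}\le3s_j$. It follows that $0<1/2-\gamma_w\le1/(2w)$.

**Lower bound.** By (1) and Lemma 1(b), it suffices to show that $\mathrm{Def}(\pi)\ge cL^{-2}(nw)^{-\gamma_w}$. If $w\le L$, this follows from Propositions 2 and 3 with $\ell=w$.

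If $w>L$, then $(nw)^{-\gamma_w}\le\sqrt e\,(nw)^{-1/2}$. We use the classical observation that trying a new arm has constant expected cost (Berry et al. 1997, Wang et al. 2008).

Let $N\le2nw$ be the total number of plays of an arm $a$, and let $V=\mathbb E[\Delta_aN]$. Whether $a$ is ever played is independent of $\Delta_a$, so $V\ge u_0\mathbb P[N\ge1]$. Splitting at $\Delta_a=z:=(nw)^{-1/2}$ gives

$$\mathbb EN\le2nw\,F(z)\,\mathbb P[N\ge1]+V/z\le K\sqrt{nw}\,V.$$

Proposition 3 with $\ell=w$ now gives $\mathrm{Def}(\pi)\ge c(nw)^{-1/2}$.

**Upper bound.** Let $\varepsilon=L^{10}\max\{(nw)^{-\gamma_w},1/(kw)\}$, so that $\varepsilon\ge L^{10}(nw)^{-1/2}\ge e^{-L/2}$. The claim is trivial if $\varepsilon>L^{-3}$ or if $L$ is bounded by a constant. So assume that $\varepsilon\le L^{-3}$ and $L\ge\max\{6,16vK_0\}$.

Let $\ell\in\{1,\dots,w\}$ be the largest integer with $\varepsilon^{-1/s_\ell}\ge L^3$. Then $\ell\le s_\ell\le L$. Put

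$$r=\max\left\{1,\left\lfloor\frac{w+1}{\ell+2}\right\rfloor\right\}\ge\frac w{6L}\ge\frac w{L^2}.$$

We can simulate an instance with $nr$ plays per round, $kr$ arrivals per round and lifetime $\ell$. If $r=1$, ignore the arms older than $\ell$. If $r\ge2$, group the rounds into blocks of length $r$. Since $(\ell+2)r\le w+1$, the arms that arrive in one block remain available throughout the next $\ell+1$ blocks. Treat each block as one round. The simulation preserves the long-run deficit per play.

Run $\mathrm{Screen}(\ell,\varepsilon,\lambda)$ on the simulated instance, with $\lambda=16v(1+\log\ell)\le16vL$. We check the remaining hypotheses of Proposition 1.

- We have $k'\le1/\varepsilon\le kw/L^{10}\le kr$.
- We have $R\ge\varepsilon^{-1/s_\ell}\ge L^3\ge K_0\ell\lambda$.
- If $\ell=w$, then $\varepsilon^{-1/\gamma_\ell}\le L^{-20}nw\le nr$. If $\ell<w$, the maximality of $\ell$ gives $\varepsilon^{-p/s_\ell}\le\varepsilon^{-6/s_{\ell+1}}<L^{18}$. Hence $\varepsilon^{-1/\gamma_\ell}\le L^{18}\varepsilon^{-2}\le nw/L^2\le nr$.

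Proposition 1, with $h=1$, now yields

$$\mathrm{Def}\le K\varepsilon(1+\ell\lambda)+KLe^{-cL^3}\le KL^2\varepsilon.$$

By (1), the same bound holds for the loss. ∎
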